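# Learning performance of coefficient-based ranking beyond all Mercer kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coefficient-based ranking accepts kernels that are neither symmetric nor positive semi-definite. We show that this freedom can reduce the distribution-free sample complexity by an arbitrarily large factor. For every $m_0$ we construct a class of binary targets and a kernel with values in $\{-1,0,1\}$ for which $\ell_2$ coefficient regularization has excess least square ranking risk at most $Cm^{-1/14}$. The bound holds under every input distribution, and $C$ is an absolute constant. For every Mercer kernel, the same class contains a noiseless problem on which no expansion centered at $m_0$ sample points is appreciably better than a constant score. No bound on the coefficients or on the norm is assumed, so the result covers every regularizer and every regularization parameter. On $[0,1]$ we obtain one continuous kernel with a polynomial rate on a compact class for which all Mercer kernels are as slow as any prescribed sequence.

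*Keywords:* Ranking; Coefficient regularization; Non-symmetric kernel; Data dependent hypothesis space; Lower bound

## 1. Introduction

A ranking algorithm learns a score function whose differences reflect the preferences between inputs. Its statistical theory has been developed through stability and $U$-statistics [2–4]. Most kernel algorithms for this task minimize a regularized empirical risk in the reproducing kernel Hilbert space (RKHS) of a Mercer kernel. By the representer theorem [5], they return a kernel expansion centered at the sample.

Chen, Pan and Li [1] took these expansions as the hypothesis space and penalized the coefficients directly, following earlier work on data dependent hypothesis spaces [6,7]. Their kernel need only be continuous and bounded. They motivated the method by the choices of regularizer and kernel that it opens up. Each choice raises a question that an upper bound cannot answer.

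- *Kernel selection.* Can a general kernel learn something that no Mercer kernel can? The regression analyses [7,8] pass through the Mercer kernel $\int K(x,t)K(x',t)\,d\rho_X(t)$, and a related reduction is known for similarity functions [9]. This suggests a negative answer. However, the new kernel depends on the unknown marginal $\rho_X$.
- *Regularization selection.* If a Mercer kernel fails with the RKHS norm, can another penalty repair it? To exclude this, one must show that the whole data dependent hypothesis space fails.

The closest earlier result is due to Balcan, Blum and Srebro [10]. For a fixed marginal, they showed that a similarity function with an $\ell_1$ constraint can learn from few labels a class for which no kernel has a large margin. Their learner uses many unlabeled centers, and their lower bound concerns the margin. Kar and Jain [11] gave upper bounds for regression and ranking with similarity functions. Distribution-free limitations of fixed features are proved in [12–15], in terms of their number or of the norm of the predictor. A data dependent hypothesis space has no norm constraint, and its features change with the marginal. Dimension arguments for a fixed marginal [16,17] do apply to whole linear spaces. But they apply equally to general kernels, so they cannot separate the two families.

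We answer both questions for the least square ranking risk. The contributions are the following.

- We construct kernels and target classes for which the algorithm of [1] has a polynomial learning rate. The rate is uniform in the marginal and in the size of the input space.
- For these classes, we prove that the entire hypothesis space of any Mercer kernel is nearly useless up to a sample size that can be prescribed at will. This holds even if the coefficients are chosen with full knowledge of the distribution.
- We transfer the separation to a single continuous kernel on $[0,1]$. We also show that on a finite set *two* Mercer kernels together can imitate any kernel, which marks the limit of the lower bound.

Section 2 gives the setting, the main theorems and the construction. Section 3 proves the generalization bound, and Section 4 proves the lower bound and completes the proofs. Section 5 concludes.

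## 2. Coefficient-based ranking with general and Mercer kernels

### 2.1. Setting and main results

Let $\mathcal X$ be a compact metric space and let $\rho$ be a distribution on $\mathcal X\times[0,1]$. Its marginal is $\rho_X$, and $f_\rho(x)=\mathbb E(y\mid x)$. We write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$, and $\|\cdot\|_\rho$ when $\nu=\rho_X$. The least square ranking risk is

$$\mathcal E(f)=\iint\big(y-y'-(f(x)-f(x'))\big)^2d\rho\,d\rho=2\operatorname{Var}(y-f(x)).$$

Thus $\mathcal E(f)-\mathcal E(f_\rho)=2\operatorname{Var}(f-f_\rho)$, and a constant score has risk at most $1/2$.

For a kernel $K$ put $K_t=K(\cdot,t)$. An independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ defines the space

$$\mathcal H_{K,\mathbf z}=\Big\{f_\alpha=\sum_{i=1}^m\alpha_iK_{x_i}:\alpha\in\mathbb R^m\Big\}$$

and the empirical risk $\tilde{\mathcal E}_{\mathbf z}(f)=m^{-2}\sum_{i,j}(y_i-y_j-(f(x_i)-f(x_j)))^2$. The algorithm CLSRRank of [1] returns $f_{\mathbf z,\lambda}=f_{\alpha_{\mathbf z}}$, where

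$$\alpha_{\mathbf z}=\arg\min_{\alpha}\big\{\tilde{\mathcal E}_{\mathbf z}(f_\alpha)+\lambda\Omega(\alpha)\big\},\qquad \Omega(\alpha)=m\sum_{i=1}^m\alpha_i^2. \tag{1}$$

A Mercer kernel is a continuous, symmetric, positive semi-definite kernel. We reserve the letter $G$ for such kernels. We call $\rho$ *noiseless* if $y=f_\rho(x)$ almost surely, in which case $\mathcal E(f_\rho)=0$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $m_0\in\mathbb N$ and $\delta>0$ there are a finite set $\mathcal X$, a kernel $K:\mathcal X^2\to\{-1,0,1\}$ and a class $\mathcal F$ of functions $\mathcal X\to\{0,1\}$ such that:*

*(i) For every $\rho$ with $f_\rho\in\mathcal F$ and every $m$, scheme (1) with $\lambda=m^{-3/7}$ satisfies*

$$\mathbb E\,\mathcal E(f_{\mathbf z,\lambda})-\mathcal E(f_\rho)\le Cm^{-1/14}. \tag{2}$$

*(ii) For every Mercer kernel $G$ on $\mathcal X$ there is a noiseless $\rho$ with $f_\rho\in\mathcal F$ such that, for all $m\le m_0$,*

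$$\mathbb E\inf_{f\in\mathcal H_{G,\mathbf z}}\mathcal E(f)\ge\frac12-\delta. \tag{3}$$

**Theorem 2.** *Let $\varepsilon_m\in(0,1/4]$ be any sequence tending to zero. There are a continuous kernel $K:[0,1]^2\to[-1,1]$ and a compact class $\mathcal F\subset C[0,1]$ of $[0,1]$-valued functions such that:*

*(i) Bound (2) holds, with $\lambda=m^{-3/7}$, for every $m$ and every $\rho$ with $f_\rho\in\mathcal F$.*

*(ii) For every $m$ and every Mercer kernel $G$ on $[0,1]$, some noiseless $\rho$ with $f_\rho\in\mathcal F$ satisfies $\mathbb E\inf_{f\in\mathcal H_{G,\mathbf z}}\mathcal E(f)\ge\varepsilon_m$.*

The kernel $G$ may be designed for the class $\mathcal F$ and for the sample size. Like $K$, it is fixed before the distribution is chosen.

The lower bounds apply to every algorithm with output in $\mathcal H_{G,\mathbf z}$, whatever its training loss. Examples are RKHS regularization, $\ell_q$ and elastic-net coefficient penalties, gradient descent and interpolation. Manifold regularization [18] is included when $m$ also counts the unlabeled centers. Since $\mathcal E(f)\le2\|f-f_\rho\|_\rho^2$ for noiseless $\rho$, lower bounds for least square regression follow as well.

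The next observation shows how much Mercer kernels can do when the coefficients are unrestricted.

**Proposition 1.** *Let $K$ be any kernel on $\{1,\dots,N\}$ and let $\epsilon>0$. There are Mercer kernels $G,G'$ such that each $K_t$ is uniformly within $\epsilon$ of a linear combination of $G_t$ and $G'_t$. If $K$ is triangular with nonzero diagonal entries, one Mercer kernel suffices.*

**Proof.** Let $L$ be lower triangular with nonzero diagonal entries, and put $G=L\operatorname{diag}(R,R^2,\dots,R^N)L^T$ for $R>0$. Then $G_t=\sum_{s\le t}R^sL(t,s)L_s$, so $G_t/(R^tL(t,t))\to L_t$ as $R\to\infty$. The upper triangular case follows by reversing the order. Every matrix is the sum of a lower and an upper triangular matrix with nonzero diagonal entries. ∎

The coefficients in (1) are bounded in terms of $\lambda$. Hence Theorem 1 becomes false if $\mathcal H_{G,\mathbf z}$ is replaced by a sum of two such spaces. Also, the kernel $K$ of Theorem 1 cannot be triangular with nonzero diagonal in any ordering of $\mathcal X$, once $m_0$ is large and $\delta$ is small.

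### 2.2. The kernel and the target class

We place many rooted trees on one set, so that every ordering of the set runs in the wrong direction on a large part of some tree. This idea is borrowed from the ordering constructions of Nešetřil and Rödl [19]. The required mixing comes from random generators, as in the work of Alon and Roichman [20].

In a rooted tree, $s\prec t$ means that $s$ is a proper ancestor of $t$. Euclidean norms are written $|\cdot|$.

**Lemma 1.** *For every $D\in\mathbb N$ and $\tau\in(0,1)$ there are a finite set $\mathcal X$, a kernel $K:\mathcal X^2\to\{-1,0,1\}$ and a family $\mathcal T$ of rooted trees with vertices in $\mathcal X$ that have the following properties.*

1. *$K(x,x)=1$, and $K(x,t)=-K(t,x)$ for $x\ne t$.*
2. *For distinct vertices $s,t$ of $T\in\mathcal T$, the value $K(s,t)$ is $1$ if $s\prec t$, is $-1$ if $t\prec s$, and is $0$ otherwise.*
3. *If $T\in\mathcal T$ and $x\notin T$, then $K(x,t)\ne0$ for at most two $t\in T$.*
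4. *All leaves have depth $D$, and every other vertex has at least $1/\tau$ children.*
5. *Let $\Phi$ map $\mathcal X$ into the unit ball of a Euclidean space. There is $T\in\mathcal T$ such that, for every non-leaf vertex of $T$, the mean of $\Phi$ over its children is within $\tau$ of the mean of $\Phi$ over $\mathcal X$.*

**Proof.** Build an abstract tree $\mathbb T$ of depth $D$ level by level. If it has $n_j$ vertices at depth $j<D$, give each of them $\lceil 2Dn_j/\tau^2\rceil$ children. Writing $b(u)$ for the number of children of $u$, we get

$$\sum_{u\text{ non-leaf}}1/b(u)\le\tau^2/2.$$

Let $M$ be the number of vertices and put $\epsilon=\tau^2/(2M)$.

Take a large prime $N$ and put $q=\lfloor N^{1/7}\rfloor$. For each index $(u,s)\in\mathbb T\times\{1,\dots,q\}$, choose $g(u,s)\in\mathbb Z_N$ independently and uniformly. Consider two conditions:

(a) distinct multisets of three indices have distinct $g$-sums;

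(b) for all $u\ne u'$ and all $\xi\in\mathbb Z_N\setminus\{0\}$,

$$\frac1q\sum_{s=1}^q\cos\frac{2\pi\xi\,(g(u,s)-g(u',s))}{N}\le\epsilon .$$

Condition (a) fails with probability at most $(Mq)^6/N$. By Hoeffding's inequality, (b) fails with probability at most $M^2Ne^{-q\epsilon^2/2}$. For large $N$ we can therefore fix $g$ satisfying both. Condition (a) passes to multisets of size one and two. So $g$ is injective, and a nonzero difference $g(a)-g(b)$ determines the ordered pair of indices $(a,b)$.

Let $\mathcal X=\mathbb Z_N$. Let $\mathcal T$ consist of the images of $\mathbb T$ under the maps $u\mapsto o+g(u,s)$, for $o\in\mathbb Z_N$ and $s\le q$. Put $K(x,x)=1$. If $x-t=g(u,s)-g(u',s)$ with $u\prec u'$, put $K(x,t)=1$ and $K(t,x)=-1$. All other values are zero. Uniqueness of differences shows that $K$ is well defined and satisfies properties 1 and 2. Property 4 holds by construction.

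For property 3, let $T$ be given by $(o,s)$. Suppose $x\notin T$ and $K(x,o+g(u,s))\ne0$. Then

$$x-o=g(u,s)+g(a)-g(b),$$

where $a\ne b$ are indices with the same second component. We have $b\ne(u,s)$, since otherwise $x\in T$. If also $x-o=g(u',s)+g(a')-g(b')$, then (a) gives $\{(u,s),a,b'\}=\{(u',s),a',b\}$ as multisets. Hence $b'=b$ and $(u',s)\in\{(u,s),a\}$. This leaves at most two choices of $u'$.

For property 5, let $\Phi_0$ be $\Phi$ minus its mean, and choose $(o,s)$ uniformly. The mean of $|\Phi_0|^2$ is at most $1$. By Parseval's identity and (b), for $u\ne u'$,

$$\mathbb E\big\langle\Phi_0(o+g(u,s)),\Phi_0(o+g(u',s))\big\rangle\le\epsilon\sum_{\xi\ne0}|\hat\Phi_0(\xi)|^2\le\epsilon .$$

So the mean of $\Phi_0$ over the images of the children of $u$ has expected squared norm at most $1/b(u)+\epsilon$. These bounds sum to at most $\tau^2$ over all non-leaf $u$. Some pair $(o,s)$ therefore makes every such norm at most $\tau$. ∎

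The target class $\mathcal F$ consists of the indicators of the root-to-leaf paths of the trees in $\mathcal T$.

## 3. Generalization error analysis

For a measure $\nu$ on $\mathcal X$ of total mass at most $1$, put $L_Ku=\int K(\cdot,t)u(t)\,d\nu(t)$. The approximation error of a function $f$ is

$$\mathcal A_\nu(f,\lambda)=\min_{u\in L^2(\nu)}\big\{\|f-L_Ku\|_\nu^2+\lambda\|u\|_\nu^2\big\}.$$

**Lemma 2.** *For the kernel and class of Section 2.2, we have $\mathcal A_\nu(c,\lambda)\le10\lambda^{1/6}$ for all $c\in\mathcal F$, all $\lambda>0$ and all $\nu$ of mass at most $1$.*

**Proof.** We first prove that

$$|\langle g,c\rangle_\nu|^3\le31\,\|L_K^*g\|_\nu^{1/2}\qquad\text{whenever }\|g\|_\nu\le1. \tag{4}$$

Put $\mu_x=g(x)\nu(\{x\})$, so that $\sum_x|\mu_x|\le1$. Let $U(t)=L_K^*g(t)=\sum_xK(x,t)\mu_x$ and $\epsilon=\|U\|_\nu^{1/2}\le1$. By the Cauchy–Schwarz inequality, $\sum_t|\mu_t||U(t)|\le\epsilon^2$. Property 1 gives

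$$\sum_t\mu_t^2=\sum_t\mu_tU(t)\le\epsilon^2. \tag{5}$$

In particular $|\mu_t|\le\epsilon$ for all $t$.

Let $c$ be the indicator of a path $P$ in $T\in\mathcal T$. For $t\in T$ define the following sums over vertices of $T$:

$$a_t=\sum_{s\prec t}\mu_s,\qquad d_t=\sum_{s\succ t}\mu_s,\qquad p_t=\sum_{s\prec t}c(s)\mu_s,\qquad e_t=\sum_{s\prec t}c(s)\mu_s^2 .$$

By properties 2 and 3, $U(t)=a_t-d_t+\mu_t+o_t$ with $\sum_{t\in T}|o_t|\le2$. Hence

$$\sum_{t\in T}|\mu_t||a_t-d_t|\le2\epsilon^2+2\epsilon\le4\epsilon. \tag{6}$$

Put $\omega_t=(1+c(t))p_t$, so that $|\omega_t|\le2$. The ancestors of $t$ form a chain, and $a_s=p_s$ for $s\in P$. Expand the product $a_tp_t$ and group its terms by the deeper of the two vertices. This gives

$$a_tp_t=\sum_{s\prec t}\mu_sp_s+\sum_{s\prec t}c(s)\mu_sa_s+e_t=\sum_{s\prec t}\mu_s\omega_s+e_t .$$

Exchanging the order of summation now yields

$$\sum_{t\in T}\mu_t\omega_t(a_t-d_t)=\sum_{t\in T}\mu_t\Big(\omega_ta_t-\sum_{s\prec t}\mu_s\omega_s\Big)=\sum_{t\in P}\mu_tp_t^2+\sum_{t\in T}\mu_te_t .$$

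By (5) and (6), $|\sum_{t\in P}\mu_tp_t^2|\le8\epsilon+\epsilon^2\le9\epsilon$. Telescoping along $P$ gives

$$\Big(\sum_{t\in P}\mu_t\Big)^3=\sum_{t\in P}\big(3\mu_tp_t^2+3\mu_t^2p_t+\mu_t^3\big).$$

The right side is at most $27\epsilon+4\epsilon^2\le31\epsilon$ in absolute value. This proves (4).

Now let $u$ attain $\mathcal A=\mathcal A_\nu(c,\lambda)$, and assume $\mathcal A>0$. The residual $h=c-L_Ku$ satisfies $L_K^*h=\lambda u$. Therefore

$$\langle h,c\rangle_\nu=\mathcal A,\qquad\|h\|_\nu^2\le\mathcal A,\qquad\|L_K^*h\|_\nu^2\le\lambda\mathcal A .$$

Applying (4) to $h/\sqrt{\mathcal A}$ gives $\mathcal A^{3/2}\le31\lambda^{1/4}$. Since $31^{2/3}<10$, the lemma follows. ∎

The sample error is treated by the usual comparison with an empirical version of $L_Ku$, as in [6]. We give the argument because the constant must not depend on $\mathcal X$.

**Lemma 3.** *Let $|K|\le1$ and $0<\lambda\le1$. There is an absolute constant $C_1$ such that, for every $\rho$,*

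$$\mathbb E\,\mathcal E(f_{\mathbf z,\lambda})-\mathcal E(f_\rho)\le2\mathcal A_{\rho_X}(f_\rho,\lambda)+\frac{C_1}{\lambda\sqrt m}.$$

**Proof.** Put $h_0(x,y)=y$ and $h_i(x,y)=K(x,x_i)$ for $1\le i\le m$. Let $\Delta_{ij}$ be twice the difference between the empirical covariance and the $\rho$-covariance of $h_i$ and $h_j$.

Fix $l$, and condition on the at most three observations with indices $i,j,l$. The functions $h_i$, $h_j$ and $h_ih_j$ are then fixed and bounded by $1$. The conditioned observations contribute at most $6/m$ to the error of each empirical mean, and the other observations are independent. Hence $\mathbb E(\Delta_{ij}^2\mid x_l)\le C_2/m$ for an absolute constant $C_2$.

Let $s_0=1$ and $s_i=m^{-1/2}$ for $i\ge1$. Let $\xi$ be the Frobenius norm of the matrix $(s_is_j\Delta_{ij})_{i,j=0}^m$. Then $\mathbb E(\xi\mid x_l)\le2\sqrt{C_2/m}$. The quadratic form of this matrix at $(1,-\sqrt m\,\alpha)$ equals $\tilde{\mathcal E}_{\mathbf z}(f_\alpha)-\mathcal E(f_\alpha)$. So, for all $\alpha$,

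$$|\tilde{\mathcal E}_{\mathbf z}(f_\alpha)-\mathcal E(f_\alpha)|\le(1+\Omega(\alpha))\,\xi .$$

Let $u$ attain $\mathcal A_{\rho_X}(f_\rho,\lambda)$. This minimum is at most $1$, so $\|u\|_\rho^2\le1/\lambda$. Put $\alpha_i^*=u(x_i)/m$. Comparison with $\alpha=0$ in (1) gives $\Omega(\alpha_{\mathbf z})\le1/\lambda$. Comparison with $\alpha^*$ then gives

$$\mathcal E(f_{\mathbf z,\lambda})\le\mathcal E(f_{\alpha^*})+\lambda\Omega(\alpha^*)+\big(2+\lambda^{-1}+\Omega(\alpha^*)\big)\xi .$$

We have $\mathbb E\,\Omega(\alpha^*)=\|u\|_\rho^2$ and $\mathbb E(\Omega(\alpha^*)\xi)\le2\|u\|_\rho^2\sqrt{C_2/m}$. Finally, $f_{\alpha^*}$ is an average of independent functions with mean $L_Ku$, so

$$\mathbb E\,\mathcal E(f_{\alpha^*})-\mathcal E(f_\rho)\le2\,\mathbb E\|f_{\alpha^*}-f_\rho\|_\rho^2\le2\|L_Ku-f_\rho\|_\rho^2+\frac2m\|u\|_\rho^2 .$$

Combining these estimates proves the lemma. ∎

For $\lambda=m^{-3/7}$, both $\lambda^{1/6}$ and $1/(\lambda\sqrt m)$ equal $m^{-1/14}$. Lemmas 2 and 3 therefore prove Theorem 1(i) with $C=20+C_1$, for all $D$ and $\tau$.

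## 4. Lower bound analysis for Mercer kernels

We attach a scale to each point by means of ridge leverage scores [21]. We then choose a random path along which the scale increases, and compare its vertices with their siblings. Centers near the root carry no information about the later turns of the path. Deeper centers do carry information about the earlier turns. We show that positive definiteness prevents them from using it unless the expansion has a large $L^2$ norm.

### 4.1. Scales

The infimum in (3) cannot increase when a point is added to the sample, so we take $m=m_0$. Let $\eta\in(0,1/2]$, and let $n,r,w$ be integers with

$$n\ge2,\qquad r\ge\max\{8,m,n\},\qquad w\ge4r^2\kappa,\qquad\text{where }\kappa=\frac{n+1}{\eta}. \tag{7}$$

They will be chosen in Section 4.4, depending only on $m$ and $\delta$. Apply Lemma 1 with $D=nw$ and $\tau=1/(Dr\sqrt{n+1})$. By property 4, $N=|\mathcal X|\ge Dr$. Put $\theta=r/N<1$.

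We identify functions on $\mathcal X$ with vectors in $\mathbb R^N$, and write $\mathbf e_x$ for the coordinate vectors. The symbol $\preceq$ denotes the positive semi-definite order. Until Section 4.4, $G$ is strictly positive definite. For $\gamma>0$ let $H_\gamma=G(G+\gamma I)^{-1}$. This matrix is positive definite, and

$$H_\gamma\preceq I,\qquad (I-H_\gamma)G=\gamma H_\gamma. \tag{8}$$

As $\gamma$ runs over $(0,\infty)$, the entry $H_\gamma(x,x)$ decreases strictly from $1$ to $0$. Define the *scale* $\gamma(x)$ by $H_{\gamma(x)}(x,x)=\theta$.

Sort $\mathcal X$ by nondecreasing scale. Cut it into consecutive blocks $\mathcal X_1,\dots,\mathcal X_D$, each with at least $N/(2D)$ points. For $1\le k\le n$, the *$k$-th window* is the set of levels $(k-1)w<j\le kw$. Let $\gamma_k$ be the largest scale in $\mathcal X_{kw}$, and define unit vectors

$$\varphi_x^k=H_{\gamma_k}^{1/2}\mathbf e_x\big/\sqrt{H_{\gamma_k}(x,x)} .$$

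If $x\in\mathcal X_j$ with $j>kw$, then $\gamma(x)\ge\gamma_k$, so $H_{\gamma_k}(x,x)\ge\theta$. Consequently

$$\frac1N\sum_{j>kw}\sum_{x\in\mathcal X_j}\varphi_x^k(\varphi_x^k)^T\preceq\frac{H_{\gamma_k}}{N\theta}\preceq\frac Ir. \tag{9}$$

For a vertex $u$ of depth $j-1$ in a tree, let $S(u)$ be the set of its children that lie in $\mathcal X_j$.

**Lemma 4.** *There are a tree $T\in\mathcal T$ and positive semi-definite matrices $M_{k,j}$ such that, for all $k\le n$, all $1\le j\le D$ and all $u\in T$ of depth $j-1$,*

$$|S(u)|\ge2,\qquad\frac1{|S(u)|}\sum_{x\in S(u)}\varphi_x^k(\varphi_x^k)^T\preceq M_{k,j},\qquad\frac1D\sum_{l>kw}M_{k,l}\preceq\frac8rI .$$

**Proof.** Take a Euclidean space with $D$ orthogonal components. For $x\in\mathcal X_j$, let $\Phi(x)$ have $j$-th component

$$(n+1)^{-1/2}\big(1,\ \varphi_x^1(\varphi_x^1)^T,\ \dots,\ \varphi_x^n(\varphi_x^n)^T\big)$$

and all other components zero. Matrices carry the Frobenius norm, so $|\Phi(x)|=1$. Let $T$ be the tree given by property 5.

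The first coordinate shows that $S(u)$ contains a fraction at least $1/(2D)-1/(Dr)\ge1/(4D)$ of the children of $u$. There are at least $Dr$ children, so $|S(u)|\ge r/4\ge2$. The other coordinates give the second claim with

$$M_{k,j}=4D\Big(\frac1N\sum_{x\in\mathcal X_j}\varphi_x^k(\varphi_x^k)^T+\frac I{Dr}\Big).$$

The third claim follows from (9). ∎

### 4.2. The hard distribution

Let $u_0$ be the root of $T$. For $j=1,\dots,D$, draw $(u_j,u_j')$ uniformly among the ordered pairs of distinct points of $S(u_{j-1})$. Let $\mathcal B_j$ be the $\sigma$-field generated by the first $j$ draws. Given $\mathcal B_{j-1}$, each of $u_j$ and $u_j'$ is uniform on $S(u_{j-1})$.

The target $c\in\mathcal F$ is the indicator of $\{u_0,\dots,u_D\}$. Thus $c(u_j)=1$ and $c(u_j')=0$. Let $\nu_0$ be the uniform distribution on $\mathcal X$, and for $1\le k\le n$ let

$$\nu_k(A)=\frac1D\sum_{j=1}^D\mathbb P\big(u_j\in A\mid\mathcal B_{(k-1)w}\big).$$

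Define a random noiseless distribution $\rho$ by $y=c(x)$ and

$$\rho_X=\frac{1-\eta}{2D}\sum_{j=1}^D(\delta_{u_j}+\delta_{u_j'})+\frac\eta{n+1}\sum_{k=0}^n\nu_k, \tag{10}$$

where $\delta_u$ is the point mass at $u$. If $\|f\|_\rho\le1$, then

$$\sum_{j=1}^D\big(f(u_j)^2+f(u_j')^2\big)\le4D,\qquad\|f\|_{\nu_k}^2\le\kappa,\qquad\theta|f|^2=r\|f\|_{\nu_0}^2\le r\kappa. \tag{11}$$

Next choose independent uniform *positions* $(J_i,s_i)\in\{1,\dots,D\}\times\{0,1\}$ for $i\le m$, independently of the path. Put $t_i=u_{J_i}$ if $s_i=0$, and $t_i=u'_{J_i}$ otherwise. By (10), a sample from $\rho_X$ can be coupled to equal $(t_1,\dots,t_m)$ with probability at least $1-m\eta$. Let

$$W=\operatorname{span}\{1,G_{t_1},\dots,G_{t_m}\}.$$

For a scalar or vector valued function $g$, define

$$v_k(g)=\frac1w\sum_{(k-1)w<j\le kw}\big(g(u_j)-g(u_j')\big).$$

A function that is close to $c$ up to a constant has $v_k\approx1$ in most windows.

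### 4.3. The estimate in one window

**Lemma 5.** *For each $1\le k\le n$ there are an event $E_k$ and a random variable $Y_k\ge0$ such that, on $E_k$,*

$$|v_k(f)|\le Y_k\|f\|_\rho\qquad\text{for all }f\in W.$$

*Moreover,*

$$\mathbb P(E_k^c)\le\frac mn+\frac{580m^2}r,\qquad\mathbb EY_k\le8\sqrt{\frac{mr\kappa}w}+164\,m\sqrt{\frac nr}.$$

**Proof.** Write $H=H_{\gamma_k}$, $\varphi=\varphi^k$, $\nu=\nu_k$ and $v=v_k$. Call a point of $\mathcal X_j$ *current* if $j$ is in the $k$-th window, and *late* if $j>kw$. Let $\pi$ be $n$ times the restriction of $\nu$ to the current points. It is a probability measure. Put

$$\mathcal I=\{i:J_i>kw\},\qquad V=\operatorname{span}\big(\{1\}\cup\{G_{t_i}:J_i\le(k-1)w\}\big).$$

The space $V$ has dimension at most $2m$. It is determined by $\mathcal B_{(k-1)w}$ and the positions.

*Step 1: two decompositions.* Define linear maps $R$ and $Q$ by

$$Rf(x)=\sqrt{\frac\theta{H(x,x)}}\,\big(f-Hf\big)(x)\quad(x\text{ late}),\qquad Qf(x)=\big(f-H_{\gamma(x)}f\big)(x)\quad(x\text{ current}),$$

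with value zero elsewhere. For late $x$ we have $H(x,x)\ge\theta$ and $|Hf(x)|\le\sqrt{H(x,x)}\,|f|$. Hence

$$|Rf(x)|\le|f(x)|+\sqrt\theta\,|f|. \tag{12}$$

For current $x$ put

$$a_x=\theta^{-1/2}H_{\gamma(x)}\mathbf e_x,\qquad\psi_x=\frac{\gamma(x)}{\gamma_k}H^{-1/2}a_x .$$

Since $H_\gamma^2\preceq H_\gamma$, we have $|a_x|\le1$. For $\gamma\le\gamma_k$ and every eigenvalue $s$ of $G$,

$$\frac{\gamma^2}{\gamma_k^2}\Big(\frac s{s+\gamma}\Big)^2\frac{s+\gamma_k}s\le\frac s{s+\gamma}.$$

Current points have $\gamma(x)\le\gamma_k$, so $|\psi_x|^2\le H_{\gamma(x)}(x,x)/\theta=1$.

Suppose that no $J_i$ lies in the $k$-th window. Then every $f\in W$ has the form $f=h+G\alpha$, with $h\in V$ and $\alpha$ supported on $\{t_i:i\in\mathcal I\}$. The vector $\zeta=\sqrt\theta\,\gamma_kH^{1/2}\alpha$ can be written as $\zeta=\sum_{i\in\mathcal I}\beta_i\varphi_{t_i}$. By (8),

$$Rf(x)=Rh(x)+\langle\varphi_x,\zeta\rangle\qquad(x\text{ late}), \tag{13}$$

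$$f(x)=Qh(x)+\langle a_x,\sqrt\theta f\rangle+\langle\psi_x,\zeta\rangle\qquad(x\text{ current}). \tag{14}$$

*Step 2: moment bounds.* We use three facts. First, Lemma 4 gives, for every vector $z$,

$$\int_{\text{late}}\langle z,\varphi_x\rangle^2d\nu(x)\le\frac8r|z|^2. \tag{15}$$

Second, let $l\ge kw$ and let $z$ be a $\mathcal B_l$-measurable vector. Conditioning on $J_i=j$ and on $\mathcal B_{j-1}$, Lemma 4 gives

$$\mathbb E\big(\mathbf 1_{\{J_i>l\}}\langle z,\varphi_{t_i}\rangle^2\big)\le\frac1D\sum_{j>l}\mathbb E\,z^TM_{k,j}z\le\frac8r\,\mathbb E|z|^2. \tag{16}$$

Third, let $g$ be a function determined by $\mathcal B_{(k-1)w}$ and the positions. Conditionally on these data, the terms of $v(g)$ are martingale differences. So the conditional expectation satisfies

$$\mathbb E\big(|v(g)|^2\mid\mathcal B_{(k-1)w},\text{positions}\big)\le\frac4w\int|g|^2d\pi. \tag{17}$$

Let $\Gamma$ be the Gram matrix of $(\varphi_{t_i})_{i\in\mathcal I}$. We introduce six random variables.

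| Variable | Bound on its expectation |
|---|---|
| $Z_1=\sum_{i\in\mathcal I}\sup\{g(t_i)^2:g\in RV,\ \Vert g\Vert_\nu\le1\}$ | $2m^2$ |
| $Z_2=\Vert\Gamma-I\Vert_F^2$ | $17m^2/r$ |
| $Z_3=\sum_{i\in\mathcal I}\int\langle\psi_x,\varphi_{t_i}\rangle^2d\pi(x)$ | $8m/r$ |
| $Z_4=\sup\{v(g)^2:g\in QV,\ \Vert g\Vert_\pi\le1\}$ | $8m/w$ |
| $Z_5=\lvert v(a)\rvert^2$ | $4/w$ |
| $Z_6=\sum_{i\in\mathcal I}\langle v(\psi),\varphi_{t_i}\rangle^2$ | $32m/(rw)$ |

The suprema are finite almost surely, because the points at which $g$ is evaluated lie in the supports of $\nu$ and $\pi$ respectively. The bounds are obtained as follows.

- For $Z_1$, note that on $\{i\in\mathcal I\}$ the space $V$ is determined by $\mathcal B_{(k-1)w}$ and the other positions. Given these data, the law of $t_i$ restricted to this event is the restriction of $\nu$ to the late points. The supremum equals $\sum_pg_p(t_i)^2$ for an $L^2(\nu)$-orthonormal basis $(g_p)$ of $RV$. So each $i$ contributes at most $\dim V\le2m$.
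- For $Z_2$, take $i\ne i'$. Condition on the position with the smaller level and apply (16). The cases $J_i<J_{i'}$ and $J_{i'}<J_i$ each contribute at most $8/r$. The case $J_i=J_{i'}$ contributes at most $1/D\le1/r$.
- For $Z_3$, apply (16) with $l=kw$ to $z=\sqrt{\pi(\{x\})}\,\psi_x$, and sum over $x$.
- For $Z_4$, apply (17) to an $L^2(\pi)$-orthonormal basis of $QV$.
- For $Z_5$, apply (17) to $x\mapsto a_x$.
- For $Z_6$, apply (16) to the $\mathcal B_{kw}$-measurable vector $v(\psi)$, and then (17).

Let $E_k$ be the event that no $J_i$ lies in the $k$-th window, $Z_1\le r/256$ and $Z_2\le1/4$. By Markov's inequality, $\mathbb P(E_k^c)\le m/n+(512+68)m^2/r$.

*Step 3: the late coefficients.* Work on $E_k$, and let $f\in W$ satisfy $\|f\|_\rho\le1$. We have $\frac12I\preceq\Gamma\preceq\frac32I$. So the points $t_i$ with $i\in\mathcal I$ are distinct, and $|\zeta|^2\le2|\beta|^2$. By (11) and (12),

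$$\|Rf\|_\nu\le2\sqrt{r\kappa},\qquad\Big(\sum_{i\in\mathcal I}Rf(t_i)^2\Big)^{1/2}\le2\sqrt D+\sqrt{mr\kappa}.$$

By (13) and (15), $\|Rh\|_\nu\le2\sqrt{r\kappa}+4|\beta|/\sqrt r$. Since $Z_1\le r/256$, this gives

$$\Big(\sum_{i\in\mathcal I}Rh(t_i)^2\Big)^{1/2}\le\frac{r\sqrt\kappa}8+\frac{|\beta|}4 .$$

Evaluating (13) at $t_i$ gives $(\Gamma\beta)_i=Rf(t_i)-Rh(t_i)$. Therefore, using (7),

$$\frac{|\beta|}2\le|\Gamma\beta|\le2\sqrt D+\sqrt{mr\kappa}+\frac{r\sqrt\kappa}8+\frac{|\beta|}4\le3\sqrt D+\frac{|\beta|}4 .$$

Thus $|\beta|\le12\sqrt D$.

*Step 4: the current window.* By (11), $\|f\|_\pi^2\le n\kappa\le r\kappa$ and $|\sqrt\theta f|\le\sqrt{r\kappa}$. So (14) gives

$$\|Qh\|_\pi\le2\sqrt{r\kappa}+12\sqrt{DZ_3}.$$

Applying $v$ to (14), we obtain $|v(f)|\le Y_k$, where

$$Y_k=\sqrt{Z_4}\,\big(2\sqrt{r\kappa}+12\sqrt{DZ_3}\big)+\sqrt{r\kappa Z_5}+12\sqrt{DZ_6}.$$

By the Cauchy–Schwarz inequality and $D=nw$,

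$$\mathbb EY_k\le\big(2\sqrt{8m}+2\big)\sqrt{\frac{r\kappa}w}+\big(96m+12\sqrt{32m}\big)\sqrt{\frac nr}.$$

This implies the stated bound. ∎

### 4.4. Proofs of the main theorems

**Proof of Theorem 1.** Part (i) was proved in Section 3. For part (ii), put $\sigma=2c-1$, and let $\Pi$ be the orthogonal projection of $L^2(\rho_X)$ onto $W$. Since $W$ contains the constants and $\|\sigma\|_\rho=1$,

$$\inf_{f\in W}\mathcal E(f)=2\inf_{f\in W}\|c-f\|_\rho^2=\frac12\big(1-\|\Pi\sigma\|_\rho^2\big)\ge\frac12\big(1-\|\Pi\sigma\|_\rho\big). \tag{18}$$

Let $f\in W$ with $\|f\|_\rho\le1$. The second term of (10) has mass $\eta$, so

$$|\langle\sigma,f\rangle_\rho|\le\sqrt\eta+\frac1n\sum_{k=1}^n|v_k(f)| .$$

Let $\omega$ be the fraction of the windows for which $E_k$ fails. By (11) and the Cauchy–Schwarz inequality, these windows contribute at most $D^{-1}\sqrt{2\omega D}\sqrt{4D}=\sqrt{8\omega}$ to the last average. Hence

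$$\|\Pi\sigma\|_\rho\le\sqrt\eta+\sqrt{8\omega}+\frac1n\sum_{k=1}^nY_k .$$

Lemma 5 and Jensen's inequality now give

$$\mathbb E\|\Pi\sigma\|_\rho\le\sqrt\eta+\sqrt{8\Big(\frac mn+\frac{580m^2}r\Big)}+164\,m\sqrt{\frac nr}+8\sqrt{\frac{mr\kappa}w}.$$

Choose $\eta$ small, and then $n$, $r$ and $w$ large in this order, subject to (7). We can arrange that $m\eta\le\delta$ and that the right side is at most $\delta$. These choices do not depend on $G$.

Adding a constant to $f$ does not change $\mathcal E(f)$. So the infimum in (18) equals the infimum in (3) whenever the coupling of Section 4.2 succeeds. Both infima lie in $[0,1/2]$. The average of the left side of (3) over the random distribution $\rho$ is therefore at least $\frac12(1-\delta)-\frac12m\eta\ge\frac12-\delta$. Some realization of $\rho$ satisfies (3).

Finally, let $G$ be only positive semi-definite, and apply the result to $G+\epsilon I$. Each distribution (10) is determined by the blocks, the tree and the drawn pairs, so only finitely many can occur. Hence one $\rho$ satisfies (3) for all $\epsilon$ in a sequence tending to $0$. For a fixed sample and fixed coefficients, the risk is continuous in $\epsilon$. Along this sequence we therefore have, for every sample,

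$$\inf_{f\in\mathcal H_{G,\mathbf z}}\mathcal E(f)\ge\limsup_{\epsilon\to0}\ \inf_{f\in\mathcal H_{G+\epsilon I,\mathbf z}}\mathcal E(f).$$

Averaging over the finitely many possible samples proves (3) for $G$. ∎

**Proof of Theorem 2.** For $l\in\mathbb N$, let $(\mathcal X^{(l)},K^{(l)},\mathcal F^{(l)})$ be the objects constructed for Theorem 1 with $m_0=l$ and $\delta=1/4$. Identify $\mathcal X^{(l)}$ with a subset of $(2^{-l},2^{1-l})$. For each $p\in\mathcal X^{(l)}$ choose a continuous function $\chi_p:[0,1]\to[0,1]$ with $\chi_p(p)=1$. Choose the supports to be disjoint and to lie in this interval.

Put $h_l=2\sqrt{\varepsilon_l}\le1$ and

$$K(x,t)=\sum_{l\ge1}h_l^6\sum_{p,p'\in\mathcal X^{(l)}}K^{(l)}(p,p')\chi_p(x)\chi_{p'}(t).$$

Let $\mathcal F$ consist of $0$ and the functions $f=h_l\sum_pc(p)\chi_p$, for $l\in\mathbb N$ and $c\in\mathcal F^{(l)}$. The supports are disjoint and $h_l\to0$. Hence $K$ is continuous, $|K|\le1$, and $\mathcal F$ is compact.

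Fix such an $f$ and a marginal $\rho_X$. The measure $\nu(\{p\})=\int\chi_p^2\,d\rho_X$ on $\mathcal X^{(l)}$ has mass at most $1$. For a function $u'$ on $\mathcal X^{(l)}$, put $u=h_l^{-5}\sum_pu'(p)\chi_p$. Then

$$\|f-L_Ku\|_\rho^2+\lambda\|u\|_\rho^2=h_l^2\Big(\|c-L_{K^{(l)}}u'\|_\nu^2+\lambda h_l^{-12}\|u'\|_\nu^2\Big).$$

Lemma 2 gives $\mathcal A_{\rho_X}(f,\lambda)\le10h_l^2(\lambda h_l^{-12})^{1/6}=10\lambda^{1/6}$. The same bound is trivial for $f=0$. Lemma 3 now proves (i).

For (ii), restrict $G$ to $\mathcal X^{(m)}$, take the distribution given by Theorem 1(ii), and multiply its labels by $h_m$. The new labels are the values of a function in $\mathcal F$. The expected infimum of the risk is at least $h_m^2/4=\varepsilon_m$. ∎

## 5. Conclusion

The general kernels admitted in [1] give a learning ability that no single Mercer kernel can reproduce. With an identity-plus-skew kernel, $\ell_2$ coefficient regularization learns the path classes at one polynomial rate under all marginals. For the same classes, the data dependent hypothesis space of any Mercer kernel can be made to need arbitrarily many centers. No change of regularizer can close this gap, because the good functions are absent from the space.

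The results have three limits. The sets in Theorem 1 are very large, and the exponent $1/14$ has not been optimized. The lower bound concerns the least square ranking risk of the expansion itself, and makes no claim about truncated outputs or the zero-one misranking error. Its proof also uses positive definiteness in an essential way, so it leaves open whether some class separates general kernels from all symmetric kernels.
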